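# A Center-of-Gravity-Based Algorithm for Minimax-Optimal Corruption-Tolerant Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods tolerate adversarial corruption but converge slowly. Cutting-plane methods converge exponentially, but one false gradient can make them discard the solution. We show that both advantages can be had together. For $K$-Lipschitz convex losses on a domain of radius $R$ in $\mathbb R^p$, we give a deterministic algorithm whose suboptimality gap after $T$ rounds is of order $KRe^{-\Omega(T/p)}/\sqrt T$, plus $R$ times the average corruption that remains after the worst $\Theta(T/p)$ rounds are discarded. The algorithm knows nothing about the corruptions. Matching lower bounds show that it is minimax optimal, up to absolute constants, in every dimension and for every additive corruption budget simultaneously. In particular, reaching a small accuracy $\epsilon$ despite $k$ arbitrary gradients takes $\Theta(p\log(KR/\epsilon)+pk)$ rounds.

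**Index Terms.** Distributed optimization, adversarial corruptions, cutting-plane methods, minimax rates, accuracy certificates.

## I. Introduction

In distributed learning, a server updates a model using gradients reported by workers. Robust aggregation protects this process when most workers are honest [2], [3]. Wang and Tan [1] study a different threat: all $m$ workers may be corrupted, subject to an $\ell_2$ budget $C(T)$ over $T$ rounds. Over noiseless channels, their mirror descent algorithm has gap $O(1/\sqrt T+C(T)/(m\sqrt T))$.

Their work raises three questions. Can exponential convergence coexist with optimal amortization of the corruption? Can corruptions of arbitrary magnitude be tolerated? What are the information-theoretic limits?

We answer all three for Lipschitz convex losses. At target accuracy $\epsilon$, a gradient error of size $x$ costs $O(\min\{xR/\epsilon,\,p\})$ extra rounds, and these costs add to the uncorrupted complexity. Thus small errors incur no dimension factor, and an error of any size costs only $O(p)$ rounds.

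### A. Main Contributions

1. We design a robust center-of-gravity method, RCG. It certifies exponentially small error using nearly uniform weights on its rounds. Such a certificate survives the deletion of any small $\Theta(1/p)$ fraction of the rounds.
2. We turn these certificates into one deterministic output, losing only constant factors (Theorem 1).
3. We determine the minimax gap for every additive budget (Theorem 2). For the budget of [1], with $C(T)\le mK\sqrt T$, it is of order
$$\frac{R}{\sqrt T}\Big(Ke^{-\Theta(T/p)}+\frac{C(T)}m\Big).$$
4. With $k$ arbitrarily corrupted rounds, we show that the round complexity is
$$\Theta\Big(p\ln\Big(1+\frac{K^2R^2}{p\epsilon^2}\Big)+k\min\Big\{p,\frac{KR}{\epsilon}\Big\}\Big).\tag{1}$$
5. For $\alpha$-strongly convex losses, the same algorithm attains the optimal corruption term $C(T)^2/(\alpha m^2T)$, knowing neither $\alpha$ nor $C(T)$.

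### B. Related Works

Gradient methods under a cumulative budget are studied in [1], [4], [5]. Gösgens and van Parys [5] obtain nearly optimal dimension-free guarantees for the $\ell_2$ budget within a class of first-order methods. Sangsiri and Tao [6] determine the error floor when every perturbation is bounded.

The closest work is that of Paes Leme, Podimata and Schneider [7]. They query the centroid of a log-concave density and update the density softly. This gives regret of order $KRp\log T$ plus the total corruption. We take this idea from them. The resulting bound on the gap decays polynomially, and it charges for every outlier. Corruption-robust regret bounds for contextual search and inverse optimization appear in [8], [9].

The center-of-gravity method is due to Levin and Newman [10], [11]. One-dimensional search with lies was analyzed by Rivest *et al.* [12]. In dimension $p$, repeating each query costs $O(pk\log(1/\epsilon))$ rounds, while multiplicative weights with centerpoint queries leads to $O(p^2\log(1/\epsilon)+pk)$. Neither matches (1).

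Accuracy certificates were developed by Nemirovski, Onn and Rothblum [13]; see [14] for recent results with inexact subgradients. An ordinary certificate may put most of its weight on a few rounds, which the adversary can then attack. Ours are flat and survive deletions.

### C. Outline

Section II gives the model. Sections III and IV develop the algorithm, and Section V proves its optimality. Section VI treats strong convexity and channel noise. Section VII concludes. The longer proofs are in the appendices.

## II. Problem Setting

### A. Distributed Optimization

Let $\Theta\subset\mathbb R^p$ be a known compact convex set in the Euclidean ball of radius $R$ about the origin. Worker $i$ holds a convex $K$-Lipschitz loss $L_i:\mathbb R^p\to\mathbb R$. The server wants to minimize $L=\frac1m\sum_iL_i$ over $\Theta$. Let $\theta^*$ be a minimizer, and call $L(\theta)-L(\theta^*)$ the *gap* of $\theta$. We write $\nabla$ for a subgradient and $x_+=\max\{x,0\}$.

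### B. Corrupted Gradients

In round $t$, the server broadcasts $\theta_t\in\Theta$ and worker $i$ returns $\nabla L_i(\theta_t)+\xi_{i,t}$. The corruptions $\xi_{i,t}$ may depend on the losses and on all queries so far. As in [1], let $c_t=\|\sum_i\xi_{i,t}\|$. The channels are noiseless until Section VI.

The server averages the reports and projects the average onto the ball of radius $K$. Call the result $g_t$. The *defect* of round $t$ is
$$\delta_t=\max_{u\in\Theta}\{L(\theta_t)-L(u)-\langle g_t,\theta_t-u\rangle\}.\tag{2}$$
The server does not observe it. Projection is nonexpansive, so
$$0\le\delta_t\le2R\min\{c_t/m,\,2K\}.\tag{3}$$

An *additive budget* is a constraint
$$\frac1T\sum_{t=1}^T\varphi(c_t/m)\le1,\tag{4}$$
where $\varphi:[0,\infty)\to[0,\infty]$ is nondecreasing and $\varphi(0)=0$. The budget $\sum_tc_t^2\le C(T)^2$ of [1] has this form. So does a limit on the number of corrupted rounds.

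The *minimax gap* $\mathcal E(\varphi)$ is the infimum of all $\epsilon$ with the following property. For every $\Theta$, some randomized $T$-round algorithm attains gap at most $\epsilon$ with probability at least $2/3$, for all losses and all adversaries obeying (4).

### C. Preliminaries

**Fact 1** [15]. A nonzero linear functional of a random vector with a log-concave density has a log-concave density. If a real random variable $X$ has a log-concave density, then $\Pr(X\ge\mathbb EX)\ge1/e$. If also $X\ge0$, then $\mathbb EX^2\le2(\mathbb EX)^2$.

**Fact 2** (Helly and centerpoint theorems [16]). Finitely many convex sets in $\mathbb R^d$ have a common point if every subfamily of at most $d+1$ does. The convex hull of $n$ points in $\mathbb R^d$ contains a *centerpoint*: every closed halfspace containing it contains at least $n/(d+1)$ of the points, counted with multiplicity.

**Fact 3** [17]. There are absolute constants $a_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Minimizing convex functions on $[-1,1]^d$ that are $1$-Lipschitz in $\ell_\infty$, to accuracy $\epsilon$ with probability $2/3$, requires at least $a_0d\ln(1/\epsilon)$ exact first-order queries.

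Throughout, $\beta=1/400$, $\gamma=\beta^2$ and $a=\gamma/160$. The letter $A$ denotes absolute constants. We make no attempt to optimize constants.

## III. A Center-of-Gravity Method Robust to Corruption

### A. The RCG Algorithm

We will also run the method on low-dimensional subsets of $\Theta$. Let $Q\subseteq\Theta$ be compact, convex, and contained in an affine subspace of dimension $d\ge1$. Identify this subspace with $\mathbb R^d$, with the origin at its point of least norm, and project each $g_t$ onto its direction space. Then $Q$ lies in the ball of radius $R$, and $\langle g_t,\theta-u\rangle$ is unchanged for $\theta,u\in Q$.

For a horizon $n\ge2d/\gamma$, set
$$\epsilon(n,d)=\frac{24KR}{\beta\sqrt d}\,e^{-\gamma n/d},\qquad D=d+1,\qquad N=\frac{D+1}\beta .$$
The method maintains a positive convex function $\phi_t$ on the cylinder
$$\mathcal D=\{(y,\nu):\|y\|\le3R,\ 0\le\nu\le3\}\subset\mathbb R^D.$$
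The integrals in Algorithm 1 are over $\mathcal D$.

**Algorithm 1: RCG$(Q,n)$.** Set $\phi_1\equiv1$ and $\epsilon=\epsilon(n,d)$. For $t=1,\dots,n$:

1. Let $(\bar y,\bar\nu)$ be the centroid of the density proportional to $\phi_t^{-N-1}$. Set $z_t=\bar y/\bar\nu$.
2. Broadcast the projection $\theta_t$ of $z_t$ onto $Q$, and obtain $g_t$.
3. Set $\hat g_t=g_t+\|g_t\|\frac{z_t-\theta_t}{\|z_t-\theta_t\|}$, or $\hat g_t=g_t$ if $z_t=\theta_t$.
4. Define the affine function $h_t(y,\nu)=1+\langle\hat g_t,y-\nu z_t\rangle/\epsilon$.
5. Update
$$\phi_{t+1}=\phi_t+\frac{\beta}{\mu_t}(h_t)_+,\qquad\text{where}\quad \mu_t=\frac{N\int(h_t)_+\phi_t^{-N-1}}{\int\phi_t^{-N}}.$$

Step 3 is the constraint reduction of Cutkosky and Orabona [18]. For $u\in Q$ we have $\langle z_t-\theta_t,u-\theta_t\rangle\le0$. With the Cauchy–Schwarz inequality, this gives
$$\|\hat g_t\|\le2K,\qquad\langle\hat g_t,u-z_t\rangle\le\langle g_t,u-\theta_t\rangle.\tag{5}$$

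Two features give robustness. First, the weight $\phi_t^{-N}$ decays only polynomially in the accumulated penalty. Each round removes a constant fraction of the total weight, yet it reduces no point's weight by more than a factor $e^{O(d)}$. A false gradient therefore undoes only $O(d)$ rounds of progress.

Second, the point $(\nu u,\nu)$ represents the candidate $u$ judged at accuracy $\epsilon/\nu$. The method thus works at all accuracies above $\epsilon$ at once, and needs no estimate of the corruption.

### B. Convergence Analysis

**Lemma 1.** *For every $S\subseteq[n]$ and every $U\subseteq\mathcal D$ of positive volume,*
$$\sum_{t\notin S}\mathbb E_{x\sim\mathrm{Unif}(U)}\,h_t(x)_+\ \ge\ (1-4\beta)n-\frac1\beta\Big(6D|S|+\ln\frac{\operatorname{vol}\mathcal D}{\operatorname{vol}U}\Big).$$

The proof is in Appendix A. Call a probability vector $\lambda$ on $[n]$ a *flat certificate* if
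$$\max_t\lambda_t\le\frac{20}{19n}\qquad\text{and}\qquad\max_{u\in Q}\sum_t\lambda_t\langle g_t,\theta_t-u\rangle\le\epsilon(n,d).$$

**Lemma 2.** *Whatever the responses are, for every $S$ with $|S|\le\gamma n/d$ there is a flat certificate vanishing on $S$.*

The proof is in Appendix B. By (2), such a certificate satisfies
$$\sum_t\lambda_tL(\theta_t)-\min_QL\le\epsilon(n,d)+\frac2n\sum_{t\notin S}\delta_t.\tag{6}$$

## IV. From Certificates to a Single Output

The server does not know which rounds to delete, so it does not know which certificate to trust. Helly's theorem removes this difficulty, at a price.

**Lemma 3.** *Let $x_1,\dots,x_n\in\mathbb R^d$, and let $\Lambda$ be a convex set of probability vectors. Suppose that for every $S$ with $|S|\le(d+1)k$, some $\lambda\in\Lambda$ vanishes on $S$. Then there is a point $\hat x$ such that, for every $S$ with $|S|\le k$, we have $\hat x=\sum_t\lambda_tx_t$ for some $\lambda\in\Lambda$ vanishing on $S$.*

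*Proof.* For $|S|\le k$, consider the convex set $\{\sum_t\lambda_tx_t:\lambda\in\Lambda,\ \lambda|_S=0\}$. Any $d+1$ of these sets intersect: take $\lambda$ vanishing on the union of their index sets. Apply Fact 2. ∎

This gives two routines, both of which use only observed data.

**Solve$(Q,n)$.** Run RCG$(Q,n)$ and apply Lemma 3 to its iterates and flat certificates. By (6) and convexity, the output $\hat\theta\in Q$ satisfies
$$L(\hat\theta)-\min_QL\le\epsilon(n,d)+\frac2n\sum_{t\notin S}\delta_t\qquad\text{whenever }|S|\le\frac{\gamma n}{d(d+1)}.\tag{7}$$

**Probe$(y,b)$.** Query $y$ for $b$ rounds. Apply Lemma 3 to the responses, with $\Lambda$ consisting of the probability vectors bounded by $2/b$. For all $u\in\Theta$, the output $\bar g$ satisfies
$$L(y)-L(u)\le\langle\bar g,y-u\rangle+\frac2b\sum_{t\notin S}\delta_t\qquad\text{whenever }|S|\le\frac b{2(p+1)}.\tag{8}$$

On $\Theta$, the bound (7) allows an outlier fraction of order only $1/p^2$. To reach $1/p$, we first reduce the iterates to $O(p)$ candidates. We then use Solve only in dimension at most $\sqrt p$.

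**Algorithm 2: RCG-Select.** Let $\tau=aT/p$.

If $\tau<1$, run projected subgradient descent with stepsize $2R/(K\sqrt T)$ and output the average iterate. If $1\le\tau\le\frac14\ln p$, output Solve$(\Theta,T)$.

Otherwise, set $n=\lfloor T/4\rfloor$, $r=\lceil\sqrt{p+1}\,\rceil$ and $J=r^2$, and run four stages.

1. Run RCG$(\Theta,n)$. Let $P$ be the multiset of its iterates.
2. For $j=1,\dots,J$, let $y_j$ be a centerpoint of $P$ and set $\bar g_j=\text{Probe}(y_j,\lfloor n/J\rfloor)$. Remove from $P$ exactly $\lfloor n/(2J)\rfloor$ points $\theta$ with $\langle\bar g_j,\theta-y_j\rangle\ge0$.
3. Split the $y_j$ into $r$ groups of size $r$. Run Solve on the convex hull of each group for $\lfloor n/r\rfloor$ rounds, with $d=r-1$.
4. Run Solve on the convex hull of the $r$ results for $n$ rounds, with $d=r-1$. Output its result.

The removals in Stage 2 are possible by Fact 2, since $|P|\ge n/2$ throughout and $J\ge p+1$. Unused rounds are assigned defect zero.

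**Theorem 1.** *For all losses, all corruptions, and every $S\subseteq[T]$ with $|S|\le aT/p$, the output of RCG-Select satisfies*
$$L(\hat\theta)-L(\theta^*)\le A\Big(\frac{KR}{\sqrt T}\,e^{-aT/p}+\frac1T\sum_{t\notin S}\delta_t\Big).$$

The proof is in Appendix C. The set $S$ may be chosen after the run, so the second term is a trimmed mean of the defects.

## V. Minimax Optimality

Define
$$w(\varphi)=\sup\{x/d:\ 0\le x\le K,\ 1\le d\le p,\ \varphi(x)\le d\},$$
where $x$ and $d$ are real. This is the largest average error that the adversary can afford by using one magnitude $x$ in a fraction $1/d\ge1/p$ of the rounds.

**Theorem 2.** *For all $p,T\ge1$ and every additive budget,*
$$\max\Big\{\frac{KR}{A\sqrt T}e^{-AT/p},\ \frac R2\,w(8\varphi)\Big\}\ \le\ \mathcal E(\varphi)\ \le\ A\Big(\frac{KR}{\sqrt T}e^{-aT/p}+R\,w(a\varphi)\Big).$$
*RCG-Select attains the upper bound deterministically, without knowing $\varphi$. Both bounds remain true for the alternative definition $c_t=\sum_i\|\xi_{i,t}\|$ proposed in [1].*

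The proof is in Appendix D. The two sides differ only by absolute constants in the gap, the horizon and the budget. The table evaluates $w$ in the main cases.

| Budget | $w(\varphi)$ |
|---|---|
| $\sum_tc_t^2\le C(T)^2$ | $\min\{K,\ C(T)/(m\sqrt T)\}$ |
| $\frac1T\sum_t(c_t/m)^q\le\bar c^{\,q}$, with $q\ge1$ | $\min\{K,\ \bar c\}$ |
| $\frac1T\sum_t(c_t/m)^q\le\bar c^{\,q}$, with $0<q<1$ | $\min\{K,\ \bar c^{\,q}K^{1-q},\ \bar c\,p^{1/q-1}\}$ |
| At most $k\le T$ corrupted rounds | $0$ if $k<T/p$, and $Kk/T$ otherwise |

The last row shows a phase transition at an outlier fraction of order $1/p$. Below it, convergence is exponential at the optimal order. Above it, the gap does not vanish.

**Corollary 1.** *RCG-Select attains gap $\epsilon$ whenever*
$$T\ge A\Big(p\ln\Big(1+\frac{K^2R^2}{p\epsilon^2}\Big)+\sum_t\min\Big\{\frac{\delta_t}\epsilon,\ p\Big\}\Big).$$
*For $\epsilon\le KR/4$, the complexity with $k$ corrupted rounds is given by (1), for both deterministic and randomized algorithms.*

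*Proof.* Put $x=K^2R^2/(p\epsilon^2)$. Apply Theorem 1 with $S=\{t:\delta_t>p\epsilon\}$. For large $A$, this set is admissible and the defects contribute at most $\epsilon/2$. The exponential term also contributes at most $\epsilon/2$, because $x\le ye^y$ for $y=\ln(1+x)$. The upper bound in (1) now follows from (3).

Conversely, suppose that gap $\epsilon$ is attainable. Theorem 2 gives $x\le A^2(T/p)e^{2AT/p}$, so $\ln(1+x)\le(A^2+2A)T/p$. Next let $d=\min\{p,KR/(4\epsilon)\}$ and $\varphi=(T/k)\mathbf 1_{(0,\infty)}$. If $T\le kd/8$, then $w(8\varphi)\ge K/d$, which gives $\mathcal E(\varphi)\ge2\epsilon$. Hence $T>kd/8$. ∎

## VI. The Strongly Convex Case and Noisy Channels

In this section we use the budget $\sum_tc_t^2\le C(T)^2$.

**Corollary 2.** *If $L$ is $\alpha$-strongly convex on $\Theta$, then RCG-Select, unchanged, satisfies*
$$L(\hat\theta)-L(\theta^*)\le A\Big(\frac{KR}{\sqrt T}e^{-aT/p}+\frac{C(T)^2}{\alpha m^2T}\Big).$$
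*The second term is optimal up to a constant whenever $C(T)/(m\sqrt T)\le\alpha R\le K/2$.*

*Proof.* Strong convexity gives
$$\delta_t\le\max_{s\ge0}\Big\{\frac{c_ts}m-\frac{\alpha s^2}2\Big\}=\frac{c_t^2}{2\alpha m^2}.$$
Apply Theorem 1 with $S=\emptyset$.

For the converse, let $x=C(T)/(m\sqrt T)$ and let $\Theta$ be the ball. Consider the two losses equal to $\frac\alpha2\|\theta\mp(x/\alpha)\mathbf e_1\|^2$ on $\Theta$. For either loss, a constant corruption within the budget turns every response into $\alpha\theta_t$. Every output has gap at least $x^2/(2\alpha)$ for one of them. ∎

This gives both of the properties sought by the restart scheme of [1]. That scheme sets its switching time from the growth of $C(T)$, and its bound retains the additive term $K^2/(2\alpha)$. Our contraction rate depends on the dimension, whereas theirs depends on the condition number.

Finally, restore the channels of [1]. Each worker receives $\theta_t$ plus independent $\mathcal N(0,\sigma^2I)$ noise, and its report suffers independent noise with the same law.

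**Corollary 3.** *Suppose that the $L_i$ are also $M$-smooth. Let $\ell=2+\ln((K+p\sigma)\sqrt{mT}/\sigma)$, and assume $T\ge\lceil p\ell/\gamma\rceil$. Then Solve with repeated queries achieves, without knowing $C(T)$,*
$$\mathbb E[L(\hat\theta)-L(\theta^*)]\le A\Big(\frac{RC(T)}{m\sqrt T}+R\sigma\sqrt{\frac{p\ell}{mT}}+Mp\sigma^2\Big).$$

The proof is in Appendix E. The uplink term vanishes with $T$, and the downlink term is quadratic in $\sigma$. The corresponding floor in [1] is of order $(M+1)\sqrt p\,\sigma R$.

## VII. Conclusion

We determined the minimax gap of Lipschitz convex optimization under every additive corruption budget, and attained it with one deterministic algorithm.

Two questions remain. First, we count rounds and do not bound the server's running time. Algorithm 1 uses only moments of a log-concave density, which suggests sampling as in [19], but the selection step also uses Helly points. Second, our lower bounds for the exponential term and for sparse corruptions use nonsmooth losses. We have not determined the dimension-dependent rates for a fixed smoothness constant.

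## Appendix A: Proof of Lemma 1

Fix a round and drop the index $t$. On the convex cone $\{(sx,s):x\in\mathcal D,\ s>0\}$, define $V(sx,s)=s\phi(x)$. This is the perspective of a convex function. It is therefore convex, positively homogeneous and subadditive.

Put $\kappa=N-D-1=(1-\beta)N$. Let $q$ be the probability density on the cone proportional to $s^\kappa e^{-V}$. It is log-concave. In the coordinates $(x,s)$ it is proportional to $s^{N-1}e^{-s\phi(x)}$, with normalizer
$$Z=\Gamma(N)\int_{\mathcal D}\phi^{-N}.$$
Expectations in the next two steps are under $q$.

The variable $X=s\,h(x)$ is a linear functional of $(sx,s)$. Integrating over $s$ shows that $\mathbb E[sx]/\mathbb Es$ is the centroid of Step 1, at which $h=1$. The same integration identifies $\mu$. Thus
$$\mathbb EX=\mathbb Es>0,\qquad\mathbb EX_+=\mu.$$

**The total weight decreases.** By Fact 1, $\Pr(X\ge0)\ge1/e$. Conditioning on $X\ge0$ preserves log-concavity, so
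$$\mathbb EX_+^2\le\frac{2\mu^2}{\Pr(X\ge0)}\le2e\mu^2.$$
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
$$\frac{Z_{t+1}}{Z_t}=\mathbb E\,e^{-\beta X_+/\mu}\le1-\beta+e\beta^2.\tag{9}$$

**No point loses much weight.** Fix $x_0\in\mathcal D$ and let $v_0=(x_0,1)/\phi(x_0)$, so that $V(v_0)=1$. Let $v$ be a point of the cone with last coordinate $s$, and let $\eta>0$. Subadditivity gives
$$q(v+\eta v_0)\ge e^{-\eta}\Big(1+\frac\eta{s\,\phi(x_0)}\Big)^\kappa q(v).\tag{10}$$
Integrate (10) over $v$ and apply Jensen's inequality in $s$. This yields
$$1\ge e^{-\eta}\Big(1+\frac\eta{\phi(x_0)\,\mathbb Es}\Big)^\kappa.$$
Taking logarithms and letting $\eta\downarrow0$ gives $\phi(x_0)\,\mathbb Es\ge\kappa$. Since $\mu\ge\mathbb EX=\mathbb Es$, we have $\mu\,\phi(x_0)\ge\kappa$.

Next take $\eta=1$ in (10), multiply by $X(v+v_0)_+$, and integrate. Since $\mathbb EX>0$,
$$\mu\ge\frac1e\,\mathbb E\Big(X+\frac{h(x_0)}{\phi(x_0)}\Big)_+\ge\frac{h(x_0)_+}{e\,\phi(x_0)}.$$
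The two lower bounds on $\mu$ show that
$$\ln\frac{\phi_{t+1}(x_0)}{\phi_t(x_0)}\le\beta\min\Big\{\frac{h_t(x_0)_+}\kappa,\ e\Big\}.\tag{11}$$

**Combining the bounds.** Use the first bound in (11) outside $S$ and the second on $S$. Since $e\beta N=e(D+1)\le6D$,
$$N\ln\phi_{n+1}(x)\le\frac\beta{1-\beta}\sum_{t\notin S}h_t(x)_++6D|S|\qquad\text{for all }x\in\mathcal D.$$
On the other hand, (9) and Jensen's inequality on $U$ give
$$-\beta(1-e\beta)n\ \ge\ \ln\frac{Z_{n+1}}{Z_1}\ \ge\ \ln\frac{\operatorname{vol}U}{\operatorname{vol}\mathcal D}-N\,\mathbb E_{x\sim\mathrm{Unif}(U)}\ln\phi_{n+1}(x).$$
Combine the last two displays and use $(1-\beta)(1-e\beta)\ge1-4\beta$. ∎

## Appendix B: Proof of Lemma 2

Write $\epsilon=\epsilon(n,d)$ and $\rho=6e^{-\gamma n/d}<1$. Fix $u\in Q$ and $\nu\in[0,1]$, and let
$$U=\{(\nu'u+\rho Rv,\ \nu'):\ \nu\le\nu'\le\nu+\rho/\sqrt d,\ \|v\|\le1\}\subseteq\mathcal D.$$
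Then
$$\frac{\operatorname{vol}\mathcal D}{\operatorname{vol}U}=\Big(\frac3\rho\Big)^{d+1}\sqrt d\le\Big(\frac6\rho\Big)^{2d}=e^{2\gamma n}.$$
By (5), on $U$ we have
$$h_t\le1+\frac{\nu\langle g_t,u-\theta_t\rangle}\epsilon+\frac{2KR\rho}{\epsilon\sqrt d}+\frac{\rho R\,|\langle\hat g_t,v\rangle|}\epsilon.$$
Under the uniform law on $U$, the vector $v$ is uniform in the unit ball, so $\mathbb E|\langle\hat g_t,v\rangle|\le2K/\sqrt d$. The last two terms therefore have total mean at most $4KR\rho/(\epsilon\sqrt d)=\beta$.

Since $6D|S|\le12\gamma n$ and $\gamma=\beta^2$, Lemma 1 gives
$$\sum_{t\notin S}\Big(1+\frac{\nu\langle g_t,u-\theta_t\rangle}\epsilon\Big)_+\ge(1-19\beta)n\ge\frac{19n}{20}.$$

The left side is the maximum of $\sum_t\omega_t\big(1+\nu\langle g_t,u-\theta_t\rangle/\epsilon\big)$ over all $\omega\in[0,1]^n$ vanishing on $S$. This expression is linear in $\omega$ and affine in $(\nu u,\nu)$, which ranges over a compact convex set. By the minimax theorem, a single $\omega$ makes it at least $19n/20$ for all $u$ and $\nu$.

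Taking $\nu=0$ gives $\sum_t\omega_t\ge19n/20$. Taking $\nu=1$ gives $\sum_t\omega_t\langle g_t,\theta_t-u\rangle\le\epsilon\sum_t\omega_t$ for all $u\in Q$. Hence $\lambda=\omega/\sum_t\omega_t$ is the required certificate. ∎

## Appendix C: Proof of Theorem 1

**Case $\tau<1$.** Here $S$ is empty. Projected subgradient descent satisfies $\sum_t\langle g_t,\theta_t-\theta^*\rangle\le2KR\sqrt T$ for any responses of norm at most $K$ [20]. The claim follows from (2), convexity and $e^{-\tau}\ge1/e$.

In the remaining cases, $\sqrt T=\sqrt{p\tau/a}\le e^\tau\sqrt{p/a}$. It therefore suffices to prove the bound with first term $KRe^{-2\tau}/\sqrt p$.

**Case $1\le\tau\le\frac14\ln p$.** Apply (7) with no deletions. We have $\epsilon(T,p)=O(KRe^{-2\tau}/\sqrt p)$. By (3), the rounds in $S$ contribute at most $8aKR/p$, and $1/p\le e^{-2\tau}/\sqrt p$.

**The four-stage case.** Here $n\ge T/5=32\tau p/\gamma$, so $|S|\le\gamma n/(32p)$. With $d=r-1$ we have
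$$1\le d^2\le p,\qquad d(d+1)\le2p,\qquad J\le4p.$$
Every call to RCG thus has at least $n/(4p)\ge8\tau/\gamma$ rounds per dimension. Its horizon is admissible, and its accuracy parameter is at most $\epsilon_*=(24/\beta)KRe^{-8\tau}$. Define
$$E=\epsilon_*+\frac1n\sum_{t\notin S}\delta_t,$$
where the sum covers all four stages.

Stages 2 and 3 consist of $B=J$ and $B=r$ blocks respectively, each of length $b=\lfloor n/B\rfloor\ge n/(2B)$. Call a block *typical* if it contains at most $8|S|/B$ rounds of $S$ and its other defects sum to at most $8nE/B$. By Markov's inequality, at most $B/4$ blocks in a stage are atypical.

A typical block contains at most $\gamma b/(2p)$ rounds of $S$. So (7) or (8) applies to it, with a defect term of at most $32E$.

*Stage 1.* By Lemma 2 and (6), some flat certificate has weighted average gap at most $2E$. Iterates with gap at most $40E$ therefore carry weight at least $19/20$. By flatness, there are at least $(19/20)^2n>0.9n$ of them. Call these iterates good.

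*Stage 2.* Each block removes $\lfloor n/(2J)\rfloor\ge0.4n/J$ points. So at most $J/4$ blocks remove no good iterate, and at least $J/2$ blocks are typical and remove one. For such a block, apply (8) with $u$ equal to a removed good iterate. The inner product is nonpositive, so $y_j$ has gap at most $72E$.

*Stage 3.* At least $r/2$ groups contain such a $y_j$, and at most $r/4$ blocks are atypical. Hence some group contains one and is solved in a typical block. Its result has gap at most $72E+\epsilon_*+32E\le105E$.

*Stage 4.* Since $|S|\le\gamma n/(d(d+1))$, the bound (7) applies. The final gap is at most $107E$.

Finally, $e^{2\tau}>\sqrt p$ in this case, so $\epsilon_*=O(KRe^{-2\tau}/\sqrt p)$. ∎

## Appendix D: Proof of Theorem 2

**Upper bound.** Let $x_t=c_t/m$ and $S=\{t:a\varphi(x_t)>p\}$. By (4), $|S|\le aT/p$. For $t\notin S$, put $d_t=\max\{1,a\varphi(x_t)\}\le p$. The definition of $w$ gives $\min\{x_t,K\}\le d_t\,w(a\varphi)$, and (4) gives $\sum_{t\notin S}d_t\le2T$. By (3),
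$$\frac1T\sum_{t\notin S}\delta_t\le8R\,w(a\varphi).$$
Now apply Theorem 1. The alternative definition of $c_t$ only restricts the adversary further.

In the lower bounds, all workers have the same loss and the same corruption, so the two definitions of $c_t$ agree.

**The exponential term.** Let $d=\min\{p,T\}$, and let $\Theta$ be the $d$-dimensional cube of half-side $R/\sqrt d$. Rescaling Fact 3 shows that, even without corruption,
$$\mathcal E(\varphi)\ge\frac{KR}{2\sqrt d}\min\{\epsilon_0,\ e^{-T/(a_0d)}\}.$$
Since $d\le T$ and $T/d\le1+T/p$, this gives the first lower bound.

**The corruption term.** Let $\Theta$ be the ball. Fix $0<x\le K$ and $1\le d\le p$ with $8\varphi(x)\le d$. We show that $\mathcal E(\varphi)\ge xR/(2d)$.

Suppose first that $d\le8$. Then an error of size $x$ is affordable in every round. Take $L=\pm x\langle\mathbf e_1,\cdot\rangle$ with a random sign, and make every response zero. The two possible gaps of any output sum to $2xR$. So the gap is at least $xR$ with probability at least $1/2$.

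Now suppose that $d>8$, and let $n=\lfloor d\rfloor$. For $j\in[n]$, define the convex $K$-Lipschitz loss
$$L^{(j)}(\theta)=\frac x2\Big(\max_{i\in[n]\setminus\{j\}}\theta^{(i)}-\frac1n\sum_{i\in[n]}\theta^{(i)}\Big),$$
where $\theta^{(i)}$ is the $i$-th coordinate. Honest subgradients use the smallest maximizing index.

We have $L^{(j)}(R\mathbf e_j)=-xR/(2n)$. Moreover, $L^{(j)}(\theta)<0$ forces each of the first $n$ coordinates, other than the $j$-th, to lie below their mean. For a given $\theta$, this can happen for at most one $j$. For every other $j$, the gap of $\theta$ is at least $xR/(2n)$.

Let $i(\theta)$ be the smallest index maximizing $\theta^{(i)}$ over all of $[n]$. The *reference response* at $\theta$ is
$$\frac x2\Big(\mathbf e_{i(\theta)}-\frac1n\sum_{i\in[n]}\mathbf e_i\Big).$$
It is correct for $L^{(j)}$ unless $i(\theta)=j$, in which case its error is $x/\sqrt2$. The adversary gives the reference response until it has corrupted $\lfloor8T/d\rfloor$ rounds, and is honest afterwards. This obeys (4).

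Fix the algorithm's random seed and run it on reference responses. Fewer than $d/8\le n/4$ indices occur as $i(\theta_t)$ more than $8T/d$ times. For every other $j$, this run coincides with the actual run on $L^{(j)}$. Hence, for uniformly random $j$, the gap is at least $xR/(2d)$ with probability at least $1-\frac14-\frac1n>\frac12$.

Taking the supremum over $(x,d)$ completes the proof. ∎

## Appendix E: Proof of Corollary 3

Put $n=\lceil p\ell/\gamma\rceil$ and $b=\lfloor T/n\rfloor\ge T/(2n)$. Run Solve$(\Theta,n)$ with $K+p\sigma$ in place of $K$. Form each response by averaging $b$ rounds before projecting.

The average in batch $t$ is $\bar g_t+\bar w_t+\bar\xi_t$. Here $\bar g_t$ averages the gradients at the perturbed points, so $\|\bar g_t\|\le K$, and $\bar\xi_t$ averages the corruptions. The uplink term $\bar w_t$ is $\mathcal N(0,s^2I)$ with $s^2=\sigma^2/(mb)$, and it is independent of $\theta_t$.

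Nonexpansiveness of the projection gives
$$\|g_t-\bar g_t-\bar w_t\|\le\|\bar\xi_t\|+(\|\bar w_t\|-p\sigma)_+.$$
The last term has mean at most $\mathbb E\|\bar w_t\|^2/(4p\sigma)\le s$.

For a downlink noise vector $v$, smoothness and convexity give the shifted-point inequality [21]
$$L_i(\theta)-L_i(\theta^*)\le\langle\nabla L_i(\theta+v),\theta-\theta^*\rangle+\tfrac M2\|v\|^2.$$
As in [22], only one direction of the uplink noise matters: $\mathbb E|\langle\bar w_t,\theta_t-\theta^*\rangle|\le2Rs$. It follows that
$$L(\theta_t)-L(\theta^*)\le\langle g_t,\theta_t-\theta^*\rangle+\delta_t',$$
where $\delta'_t\ge0$ and $\mathbb E\delta_t'\le\frac12Mp\sigma^2+4Rs+2R\,\mathbb E\|\bar\xi_t\|$.

The output is the average of the iterates under a flat certificate. Its gap is therefore at most $\epsilon(n,p)+\frac2n\sum_t\delta_t'$. The result follows from
$$\frac1n\sum_t\|\bar\xi_t\|\le\frac{2C(T)}{m\sqrt T},\qquad s\le\sigma\sqrt{\frac{2n}{mT}},\qquad\epsilon(n,p)=O\Big(\frac{R\sigma}{\sqrt{mT}}\Big).\qquad∎$$
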